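\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathcal R}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\Csh}{\mathcal C_{\rm sh}}
\newcommand{\Gsh}{\mathsf G_{\rm sh}}
\newcommand{\Gt}{\tilde{\mathsf G}}
\newcommand{\Sp}{\mathrm S}
\newcommand{\Eo}{\mathrm E_0}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Coset Shaping: A Short Proof of the Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the coding theorem of Bocharova, Bollauf, and Kudryashov on coset shaping of binary-coded PAM over the AWGN channel. It uses a greedy choice of the shaping code, a comparison of two balls, and a union bound. The normalized second moment term in the original rate condition is shown to be unnecessary. With the minimum-energy encoder, $N$ signals from $M$-PAM, spacing proportional to $M^{-1/2}$, and fixed SNR and average error probability, the gap to capacity is $O(M^{-1/2}+N^{-1/2}+N^{-1}\log_2\log_2 M)$. The result holds for every bit labeling, and every transmitted sequence meets the energy constraint.
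\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{quiprobable} PAM and QAM signals need up to 1.53 dB more power than Gaussian signals to support the same rate on the additive white Gaussian noise (AWGN) channel. Shaping aims to recover this loss. One approach, familiar from trellis shaping~\cite{forney}, assigns a coset of a linear code to each message and sends the member of least energy.

Bocharova, Bollauf, and Kudryashov~\cite{bbk} study a scheme of this kind, called \emph{coset shaping}, in which the shaping code is a subcode of a binary error-correcting code. By their main result~\cite[Thm.~1]{bbk}, for large modulation order and length there are reliable schemes at all rates
\begin{equation}\label{eq:bbk}
\tilde R\le C-\log_2\bigl(2\pi e\,G(\Lambda)\bigr)-o(1).
\end{equation}
Here $C$ is the capacity, and $G(\Lambda)$ is the normalized second moment (NSM) of a region $\Lambda$ of channel outputs. Their argument treats three error events. It uses an averaging lemma, a second-moment bound on encoding failure, an asymptotic count of lattice points~\cite{mazo}, and the volume formula for a ball. It also identifies the second moment of the uniform distribution on $\Lambda$ with the output power. Convergence of the rate to $C$ is left as a conjecture.

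Related schemes have been analyzed by \emph{typicality}. Nested linear codes are treated in~\cite{pp} for discrete channels and in~\cite{sp} for continuous ones. The latter proof combines a second-moment bound with quantization and clipping limits. Layered probabilistic shaping is shown in~\cite{bocherer} to achieve the mutual information of any finite input distribution. That proof is written for independent codewords, with a remark that it extends to linear codes, and a further limit over input distributions is needed to reach $C$.

\emph{Geometric} proofs are known for nested lattices. Erez and Zamir~\cite{ez} reached $C$ by minimum mean square error (MMSE) scaling of the output, and simplified treatments appear in~\cite{oe,qi}. The proof in~\cite{oe} shows that the shaping lattice is a good quantizer and then controls the norm of a dither. In~\cite{dzb}, the dither is removed for SNR above one by counting integer points in a ball around the scaled output. In both~\cite{oe} and~\cite{dzb}, the alphabet size is a prime that grows with the length.

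In this paper we prove~\eqref{eq:bbk} without the NSM term. That term is nonnegative, so~\eqref{eq:bbk} follows for every $\Lambda$, and $\Lambda$ never has to be studied. We take MMSE scaling from~\cite{ez}, and the decoding ball and the counting of points by cubes from~\cite{dzb}. Two choices make the proof short.
\begin{itemize}
\item The shaping code is fixed first, by Goblick's greedy construction of covering codes~\cite{goblick,dp}. \emph{Every} coset then contains an admissible signal, so there is no encoding error to estimate.
\item Only a ratio of two point counts is needed, and the volume of the unit ball cancels in it. One change of variables accounts for the finite range of the constellation. Thus no typical sets or limits of input distributions appear, and the modulation order need not grow with the length.
\end{itemize}

Two conventions should be stated. First, the analysis in~\cite[Remark~1]{bbk} takes high modulation order to mean that the spacing is small compared with the noise. We make this explicit through a scale parameter. Second, our signals are selected by the minimum-energy encoder of~\cite[Sec.~III]{bbk}, whereas the analysis in~\cite{bbk} draws them from a set fixed in advance. We show that~\eqref{eq:bbk} can fail if the spacing stays fixed, or if the signals are confined to an arbitrary prescribed set.

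Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:scheme} recalls the scheme. Section~\ref{sec:analysis} contains the theorem and its proof, followed by a discussion of the NSM and of the two conventions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Bold letters denote row vectors, and $\oplus$ denotes addition over $\F$. We write $N$ for the length in signals, which is $n_{\rm s}$ in~\cite{bbk}. Radii are normalized per dimension:
\[
\Sp(\bs c,r)=\{\bs x\in\mathbb R^N:\|\bs x-\bs c\|\le r\sqrt N\}.
\]
This ball has volume $Vr^N$, where $V=\vol\Sp(\bs 0,1)$.

The channel output is $\bs y=\bs s+\bs w$, where $\bs w$ has independent $\mathcal N(0,\sigma^2)$ entries. The permitted energy per signal is $P$. We put
\[
\alpha=\frac{P}{P+\sigma^2},\qquad
\rho^2=\alpha^2\sigma^2+(1-\alpha)^2P=\frac{P\sigma^2}{P+\sigma^2},
\]
so that $C=\frac12\log_2(1+P/\sigma^2)=\log_2(\sqrt P/\rho)$.

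\begin{definition}
A \emph{region} is a bounded measurable set $\Lambda\subset\mathbb R^N$ of positive volume. Its NSM is
\[
G(\Lambda)=\frac{\int_\Lambda\|\bs x\|^2\,{\rm d}\bs x}{N\,\vol(\Lambda)^{1+2/N}}.
\]
\end{definition}

The uniform distribution on $\Lambda$ has entropy $\log_2\vol(\Lambda)$, and the Gaussian distribution maximizes entropy for a given second moment~\cite{ct}. This gives the classical inequality
\begin{equation}\label{eq:nsm}
2\pi e\,G(\Lambda)\ge1.
\end{equation}

\subsection{Modulation and Mapping}

Let $M=2^m$ and $n=mN$. The $M$-PAM alphabet with spacing $2d$ is
\[
\X=\{\pm d,\pm3d,\dots,\pm(M-1)d\}.
\]
Dividing signals and noise by $d$ gives the odd-integer alphabet of~\cite{bbk} and changes neither the SNR nor any NSM. A QAM signal is a pair of PAM signals.

Binary words are modulated by a bijection $\psi:\F^n\to\X^N$. It may be the Gray mapping of~\cite{bbk} or any other bijection. The set of admissible sequences is
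\[
\B=\X^N\cap\Sp(\bs 0,\sqrt P).
\]

\section{Coset shaping}\label{sec:scheme}

\begin{definition}
A \emph{shaping construction} consists of a shift $\bs a\in\F^n$ and a binary $(k_{\rm sh}+k)\times n$ matrix $\mathsf G$ whose rows are split into two blocks. The block $\Gsh$ has $k_{\rm sh}$ rows and generates the \emph{shaping code} $\Csh$. The block $\Gt$ has $k$ rows.
\end{definition}

The product ensemble of~\cite{bbk} ranges over all matrices, shifts, and splittings of the rows, so it contains every such construction.

A message $\bs u\in\F^k$ is assigned the set of candidates
\[
\K(\bs u)=\psi(\bs a\oplus\bs u\Gt\oplus\Csh).
\]
Transmission at rate $\tilde R=k/N$ proceeds in two steps.
\begin{enumerate}
\item The encoder sends the sequence $\bs s(\bs u)$ of least energy in $\K(\bs u)$, with ties broken lexicographically.
\item The decoder outputs a message if it is the only one whose set of candidates meets $\Sp(\alpha\bs y,r)$, and fails otherwise. The radius $r$ is chosen below.
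\end{enumerate}
Like the practical decoder in~\cite{bbk}, this decoder searches the whole code and need not know which candidates the encoder selects. We denote by $P_{\rm e}$ its error probability for equiprobable messages. Maximum-likelihood decoding does at least as well.

\section{Asymptotic analysis}\label{sec:analysis}

\begin{theorem}\label{th}
Let $m,N,k\ge1$, $0<\epsilon<1$, and $0<d<\sqrt P$. Put
\[
\eta=\log_2\frac{1+(\epsilon N)^{-1/2}+d/\rho}{1-d/\sqrt P}
+\frac{P\log_2e}{(Md)^2}+\frac1N\log_2\frac{4n}{\epsilon}.
\]
Suppose that $k/N\le C-\eta$. This holds in particular if
\begin{equation}\label{eq:rate}
\frac kN\le C-\log_2\bigl(2\pi e\,G(\Lambda)\bigr)-\eta
\end{equation}
for some region $\Lambda$. Then there is a shaping construction, with $\mathsf G$ of full row rank, such that $\|\bs s(\bs u)\|^2\le NP$ for all $\bs u$ and $P_{\rm e}\le\epsilon$.

For $d=\sqrt{P/M}$ and fixed $P/\sigma^2$ and $\epsilon$,
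\begin{equation}\label{eq:gap}
\eta=O\bigl(M^{-1/2}+N^{-1/2}+N^{-1}\log_2m\bigr).
\end{equation}
\end{theorem}

By~\eqref{eq:gap}, $\eta$ is below any prescribed positive number for every large enough $m$ and, given $m$, all large enough $n$. If $m$ grows with the length, say $m=\lceil\log_2N\rceil$, then $\eta\to0$ as $n\to\infty$. Thus~\eqref{eq:rate} is~\eqref{eq:bbk} with an explicit remainder.

The proof needs two lemmas. The first supplies the shaping code. It is Goblick's argument~\cite{goblick,dp}, with an arbitrary set in place of a Hamming ball.

\begin{lemma}[Covering Lemma]\label{lem:cover}
For every nonempty $\mathcal A\subseteq\F^n$ there is a linear code with at most $2n\,2^n/|\mathcal A|$ words, each coset of which meets $\mathcal A$.
\end{lemma}

\begin{proof}
For a linear code $\mathcal D$, let $\U$ be the complement of $\mathcal A\oplus\mathcal D$. We need $\U=\varnothing$. Adding a generator $\bs g$ to $\mathcal D$ replaces $\U$ by $\U\cap(\U\oplus\bs g)$, and
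\[
\sum_{\bs g\in\F^n}|\U\cap(\U\oplus\bs g)|=|\U|^2 .
\]
Hence some $\bs g$ reduces the density $2^{-n}|\U|$ to at most its square.

Start from $\mathcal D=\{\bs 0\}$, where the density is $1-p$ with $p=2^{-n}|\mathcal A|$. Choose $j\ge0$ with $n\le2^jp\le2n$. After $j$ steps, $|\mathcal D|\le2^j\le2n/p$, and the density is at most $(1-p)^{2^j}\le e^{-n}<2^{-n}$. So $\U$ is empty.
\end{proof}

The second lemma compares the decoding ball with the set of admissible sequences.

\begin{lemma}[Counting Lemma]\label{lem:count}
Let $0<d<\sqrt P$. Then $\B\ne\varnothing$, and for all $\bs c\in\mathbb R^N$ and $r>0$,
\[
\frac{|\X^N\cap\Sp(\bs c,r)|}{|\B|}\le\theta^N,
\qquad
\theta=\frac{r+d}{\sqrt P-d}\,e^{P/(Md)^2}.
\]
\end{lemma}

\begin{proof}
For $A,\ell>0$, apply $x\mapsto A\tanh(x/A)$ to each coordinate of $\bs x\in\Sp(\bs 0,\ell)$. This map is injective, does not increase the norm, and takes values in $(-A,A)^N$. Since $\cosh t\le e^{t^2/2}$, its Jacobian $\prod_i\cosh^{-2}(x_i/A)$ is at least $e^{-N\ell^2/A^2}$. Therefore
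\begin{equation}\label{eq:tanh}
\vol\bigl(\Sp(\bs 0,\ell)\cap(-A,A)^N\bigr)\ge V\ell^Ne^{-N\ell^2/A^2}.
\end{equation}

The cubes of side $2d$ centered at the points of $\X^N$ tile $[-Md,Md]^N$, and each lies within distance $d\sqrt N$ of its center. The cubes centered in $\B$ thus cover $\Sp(\bs 0,\sqrt P-d)\cap[-Md,Md]^N$. By~\eqref{eq:tanh},
\begin{equation}\label{eq:lower}
(2d)^N|\B|\ge V(\sqrt P-d)^Ne^{-NP/(Md)^2}.
\end{equation}
The cubes centered in $\Sp(\bs c,r)$ lie in $\Sp(\bs c,r+d)$, so
\[
(2d)^N|\X^N\cap\Sp(\bs c,r)|\le V(r+d)^N .
\]
Dividing by~\eqref{eq:lower} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
Let $\Csh$ be the code given by Lemma~\ref{lem:cover} for $\mathcal A=\psi^{-1}(\B)$, and let the rows of $\Gsh$ be a basis of it. Every coset meets $\mathcal A$, so $\|\bs s(\bs u)\|^2\le NP$ for all $\bs u$, whatever $\Gt$ and $\bs a$ are.

Choose $\Gt$ and $\bs a$ uniformly and independently, and put $r=\rho\bigl(1+(\epsilon N)^{-1/2}\bigr)$. With $\theta$ as in Lemma~\ref{lem:count}, the hypothesis $k/N\le C-\eta$ reads
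\begin{equation}\label{eq:hyp}
2^k\cdot2n\,\theta^N\le\epsilon/2 .
\end{equation}
Suppose that $\bs s=\bs s(\bs u)$ is sent. An error requires one of two events.

\emph{The ball $\Sp(\alpha\bs y,r)$ misses $\bs s$.} Given $\bs s$, the vector $\bs z=\alpha\bs y-\bs s=\alpha\bs w-(1-\alpha)\bs s$ has independent Gaussian entries, and
\begin{align*}
\mathbb E\|\bs z\|^2&=N\alpha^2\sigma^2+(1-\alpha)^2\|\bs s\|^2\le N\rho^2,\\
\operatorname{Var}\|\bs z\|^2&=2N\alpha^4\sigma^4+4\alpha^2\sigma^2(1-\alpha)^2\|\bs s\|^2\le2N\rho^4 .
\end{align*}
Since $Nr^2-N\rho^2\ge2\rho^2\sqrt{N/\epsilon}$, Chebyshev's inequality gives $\Pr(\|\bs z\|^2>Nr^2)\le\epsilon/2$.

\emph{The ball meets $\K(\bs u')$ for some $\bs u'\ne\bs u$.} As in~\cite[Sec.~6.2]{gallager}, the word $\bs a\oplus\bs u\Gt$ is independent of $\Gt$, and $(\bs u\oplus\bs u')\Gt$ is uniform. The output $\bs y$ depends only on $\bs a\oplus\bs u\Gt$ and $\bs w$. Hence $\bs a\oplus\bs u'\Gt$ is uniform and independent of $\bs y$. Given $\bs y$, each candidate $\psi(\bs a\oplus\bs u'\Gt\oplus\bs v)$, $\bs v\in\Csh$, is therefore uniform on $\X^N$. By the union bound, the two lemmas, and~\eqref{eq:hyp}, the event has conditional probability at most
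\[
2^k\,|\Csh|\,\frac{|\X^N\cap\Sp(\alpha\bs y,r)|}{2^n}
\le2^k\cdot2n\,\theta^N\le\frac\epsilon2 .
\]

The average of $P_{\rm e}$ is thus at most $\epsilon$, so $P_{\rm e}\le\epsilon$ for some $\Gt$ and $\bs a$. For this choice the rows of $\mathsf G$ are independent. Otherwise every message would share its candidates with another message, and the decoder would always fail.

Finally,~\eqref{eq:rate} implies $k/N\le C-\eta$ by~\eqref{eq:nsm}. For $d=\sqrt{P/M}$ we have $d/\sqrt P=M^{-1/2}$, $d/\rho=2^CM^{-1/2}$, and $P/(Md)^2=1/M$, which gives~\eqref{eq:gap}.
\end{proof}

\subsection{Discussion of the shaping region}

Nothing in this subsection is needed for Theorem~\ref{th}. The region used in~\cite{bbk} is $\Lambda=\R+\Eo$, where $\R\subseteq\X^N$ is a shaped set and $\Eo=\Sp(\bs 0,\tau)$ is a noise ball with $\tau>\sigma$. Conjecture~1 of~\cite{bbk} asserts that the rate tends to $C$ and that $G(\Lambda)\to1/(2\pi e)$.

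Theorem~\ref{th} gives the first assertion. We verify the second for the full shaping region $\R^*$ of the code $\Csh$ built above, which consists of the least-energy sequence in the image of each of its cosets. The set $\R^*$ contains the $2^k$ transmitted sequences but is in general larger.

\begin{proposition}\label{prop}
If $\tau\ge d$ and $\Lambda=\R^*+\Eo$, then
\begin{equation}\label{eq:G}
G(\Lambda)\le\Bigl(\frac{2n}{V}\Bigr)^{2/N}
\Bigl(\frac{\sqrt P+d}{\sqrt P-d}\Bigr)^{2}e^{2P/(Md)^2}.
\end{equation}
In particular, $G(\Lambda)\to1/(2\pi e)$ if $d=\sqrt{P/M}$ and $m,N\to\infty$ with $\log m=o(N)$.
\end{proposition}

\begin{proof}
Put $t=(\sqrt P+\tau)/(\sqrt P+d)\ge1$. For $\bs s\in\R^*\subseteq\B$ and $\bs h\in[-d,d]^N$,
\[
\|t(\bs s+\bs h)-\bs s\|\le\bigl((t-1)\sqrt P+td\bigr)\sqrt N=\tau\sqrt N .
\]
So $\Lambda$ contains $t(\R^*+[-d,d]^N)$. Since $|\R^*|=2^n/|\Csh|\ge|\B|/(2n)$, we get $\vol(\Lambda)\ge t^N(2d)^N|\B|/(2n)$. Also $\Lambda\subseteq\Sp(\bs 0,\sqrt P+\tau)$, so $G(\Lambda)\le(\sqrt P+\tau)^2\vol(\Lambda)^{-2/N}$. Now~\eqref{eq:lower} yields~\eqref{eq:G}. The limit follows from~\eqref{eq:nsm} and Stirling's formula, which gives $V^{2/N}\to2\pi e$.
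\end{proof}

We close by justifying the two conventions stated in the introduction.

\begin{remark}[The spacing must shrink]
Keep $d=\sigma=1$, and let $X\in\X$ be any input with $\mathbb EX^2\le P$. The output $Y$ has $\mathbb E\cos\pi Y=-e^{-\pi^2/2}$, whereas this expectation is positive under $\mathcal N(0,P+1)$. By Pinsker's inequality, the divergence $D$ of $Y$ from that Gaussian law is at least $c=e^{-\pi^2}/(2\ln2)$ bits. Hence $I(X;Y)\le C-D\le C-c$ for all $m$ and $P$. By~\eqref{eq:G}, however, the NSM term of $\R^*+\Eo$ is below $c/2$ when $P$, then $m$, then $N$ are large. For this region,~\eqref{eq:bbk} would exceed the capacity of the constellation.
\end{remark}

\begin{remark}[Prescribed shaped sets]
The encoder can be confined to any nonempty $\R\subseteq\B$: apply Lemma~\ref{lem:cover} to $\psi^{-1}(\R)$ and send a candidate in $\R$. The same proof then works with $\eta$ increased by $N^{-1}\log_2(|\B|/|\R|)$.

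The NSM of $\R+\Eo$ does not control the cost of such a restriction, even if $|\R|=2^k$. To see this, let $d\le\sigma/10$, let $m$ be large, and take $b\in\X\cap[2\tau,3\tau]$. Let $\R$ consist of $\R_1=\{\pm b\}^N$ and a set $\R_2$ of $4^N-2^N$ sequences over four consecutive levels. Choose these levels so high that the average energy $P$ of $\R$ gives $C>6$.

The translates of $\Eo\cap(-b,b)^N$ by $\R_1$ are disjoint, so~\eqref{eq:tanh} gives
\[
\vol(\R_1+\Eo)\ge(2e^{-1/4})^NV\tau^N\ge V(1.5\tau)^N.
\]
The set $\R_2+\Eo$ has volume at most $V(1.3\tau)^N$, so its contribution to the NSM vanishes as $N\to\infty$. Since $\R_1+\Eo\subseteq\Sp(\bs 0,4\tau)$, we obtain $2\pi e\,G(\R+\Eo)\le(4/1.5)^2+o(1)<8$. Thus $k/N=2$ satisfies~\eqref{eq:bbk}.

Yet inputs in $\R_1$ convey at most $N$ bits, and inputs in $\R_2$ at most $\frac N2\log_2(1+9d^2/\sigma^2)<N$ bits. Inputs in $\R$ therefore convey at most $N+1$ bits, and Fano's inequality rules out reliable transmission at rates near $2$.
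\end{remark}

\section{Conclusion}

The coding theorem for coset shaping was derived from a covering lemma and a counting lemma. For suitably scaled PAM and any labeling, the minimum-energy encoder approaches the AWGN capacity with an explicit gap and no NSM penalty. As in~\cite[Thm.~1]{bbk}, the result concerns existence. It gives no bound on the complexity of encoding or decoding.

\end{document}
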